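# Mean Square Analysis of Random Matrix Products and the Critical Gain of a Single Minor Component Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean square growth rate of a product of i.i.d. random matrices is an eigenvalue of a linear map, whereas the almost sure growth rate can rarely be computed. We prove that the two rates agree asymptotically when the noise in each single direction is weak, the eigenmatrix of the map is polynomially conditioned, and moment and small-ball conditions hold. No rotational symmetry is needed, and the order of the error is optimal.

The theorem is applied to the Krasulina/Reddy (KR) and LMS type PAST algorithms with a small constant gain, in dimensions so large that the error need not be small. For i.i.d. input vectors with a bounded spectrum, an eigenvalue gap, moment bounds and a polynomially small noise floor, an explicit critical gain is found. A fixed fraction below it, projections of the error are asymptotically normal from every initial vector, with a covariance given by a corrected Liapunov equation. A fixed fraction above it, the time-averaged squared overlap with the eigenvector tends to zero. The input need not be Gaussian or have independent components.

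## 1 Introduction

Subspace methods for direction finding and frequency estimation need the eigenvector that belongs to the smallest eigenvalue of a covariance matrix $C$. The KR algorithm [2, 3] and the LMS type PAST algorithm [4] estimate it with $O(n)$ operations per sample. With the sign of the gain $\mu$ reversed, they become principal component algorithms closely related to Oja's [5].

For Gaussian inputs, Sakai and Miyagi [1] used the ODE method to obtain for both algorithms the error covariance

$$\mu\sum_{i<n}\frac{\lambda_i\lambda_n}{2(\lambda_i-\lambda_n)}u_iu_i^T, \tag{1}$$

where $\lambda_1\ge\dots\ge\lambda_n$ and $u_i$ are the eigenvalues and eigenvectors of $C$. They noted that the hypotheses of the method fail in the radial direction. The method is also local, and it fixes $n$ as $\mu\to0$. It does not describe a long filter with $\mu\operatorname{tr}C$ of order one.

Later work gives finite-sample upper bounds [6] and distributional approximations for small errors [7]. An exact critical gain is known for spiked covariances [8, 9]. Learning curves of stochastic gradient methods over bounded rescaled times are known for general Gaussian inputs [10].

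Up to a small correction, the algorithms multiply the weight vector by i.i.d. random matrices, and the second moments of such a product obey a linear recursion. The normalized estimate, however, depends on typical sample paths, which can differ greatly from the mean square [11]. Their growth rate, the top Liapunov exponent, is hard to approximate in general [12]. Precise growth results are available for rotationally invariant matrices [13] and for i.i.d. entries [14]. General inequalities for products [15] give upper bounds, and concentration when the total variance is small.

Theorem 1 shows that mean square analysis gives the top Liapunov exponent to leading order. It needs weak noise in each direction, a polynomially conditioned eigenmatrix, and moment and small-ball bounds. Under assumptions (A1) and (A2) below, we then obtain the critical gain of the two algorithms and their behavior on either side of it. We do not treat gains in a vanishing neighborhood of the critical one, or inputs that are dependent in time.

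## 2 Minor component analysis

Let $x(k)$ be independent copies of a vector $x\in\mathbb R^n$ with $E[xx^T]=C$. The KR algorithm is

$$v(k)=v(k-1)-\mu\left(\epsilon(k)x(k)-\epsilon^2(k)\frac{v(k-1)}{\|v(k-1)\|^2}\right),\qquad \epsilon(k)=v^T(k-1)x(k). \tag{2}$$

The LMS type PAST algorithm makes the same step from a unit vector and then normalizes. Since (2) is homogeneous, its output is exactly $\bar v(k)=v(k)/\|v(k)\|$. The increment in (2) is orthogonal to $v(k-1)$, so $\|v(k)\|$ never decreases. Thus the two algorithms differ only in the length of the weight vector.

Put $\delta=|\mu|$. Let $(\lambda,u)=(\lambda_n,u_n)$ if $\mu>0$, and $(\lambda,u)=(\lambda_1,u_1)$ if $\mu<0$. Define $m(a,b)=E[(a^Tx)^2(b^Tx)^2]$. We assume the following for a constant $K\ge2$.

**(A1)** For all unit vectors $a,b$,
$$\delta^K\le m(a,b)\le K(a^TCa)(b^TCb),\qquad E[(a^Tx)^4(b^Tx)^4]\le K\,m(a,b)^2.$$

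**(A2)** $\lambda_1\le K$, $\ \delta\operatorname{tr}C\le K$, and $\lambda$ is a simple eigenvalue at distance at least $1/K$ from the others.

For example, (A1) holds for small $\delta$ if $x$ is any signal whose unit projections have bounded eighth moments, plus independent white Gaussian noise of fixed variance. Limits are taken as $\mu\to0$ with $K$ fixed. Both $n$ and the law of $x$ may depend on $\mu$.

We write $\|w\|_G^2=w^TGw$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The positive constants $c,c_i$ and those in $O(\cdot)$ and $\lesssim$ depend only on $K$. Conditional expectation given the past at time $j$ is $E_j$.

## 3 The mean square approach

Let $A_0,A_1,\dots$ be independent copies of a real square random matrix $A$. Put $M_k=A_{k-1}\cdots A_0$ and $\mathcal T(G)=E[A^TGA]$. Suppose that

$$\mathcal T(Q)=\rho Q,\qquad \rho>0,\quad Q\succ0.$$

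Then $E\|M_kw\|_Q^2=\rho^k\|w\|_Q^2$. The top Liapunov exponent is $\gamma=\lim k^{-1}E\log\|M_k\|$, which is also the almost sure limit of $k^{-1}\log\|M_k\|$ [16]. Jensen's inequality gives $2\gamma\le\log\rho$.

**Theorem 1** *Let $\delta>0$, and let $R$ be sufficiently large in terms of $K$. Suppose that, for all unit vectors $a,b$,*

$$E[A^TA]\preceq\rho(1+K\delta)I,\qquad \operatorname{var}(a^TAb)\le K\rho\,\delta e^{-R},\qquad \operatorname{cond}Q\le e^{KR}, \tag{3}$$

*and that one of the following holds.*

*(i) (Matrix series) $A=B_0+\sum_l\xi_lB_l$ is a finite sum with arbitrary fixed matrices $B_l$. The $\xi_l$ are independent, with mean zero, variance one, and eighth moments and densities bounded by $K$.*

*(ii) (Small gain) $A=I+X$ and $\delta\le e^{-R}$. Moreover $\|EX\|\le K\delta$, $\|E[X^TX]\|\le K\delta$, and for all unit $a,b$,*
$$E(a^TXb)^4\le K\,[E(a^TXb)^2]^2,\qquad E(\log^-\|Ab\|)^4\le K.$$

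*Then*
$$0\le\log\rho-2\gamma\lesssim\delta/R.$$
*More precisely, for every $w_0\ne0$ and every $k$, the vector $w_k=M_kw_0$ satisfies*

$$E\log\frac{\|w_k\|_Q^2}{\rho^k\|w_0\|_Q^2}\ge-O(1+k\delta/R). \tag{4}$$

*In case (ii), (4) also holds for the recursion*

$$w_{j+1}=\frac{(A_j+s_jI)w_j}{1+E_js_j}. \tag{5}$$

*Here $s_j$ is any scalar determined by the past and the current sample with $E_js_j^4\le K\delta^4$. The logarithmic condition is then imposed, conditionally on the past, on $\|(A_j+s_jI)w_j\|/\|w_j\|$ instead of $\|Ab\|$.*

Case (i) includes Gaussian matrices of arbitrary mean and covariance that satisfy (3). For centered i.i.d. entries of variance $1/n$, one takes $\delta=1$ and $R=\log n$. The last condition in (3) holds whenever $E(a^TAb)^2\ge\rho e^{-KR}$ for all unit $a,b$, as is seen by taking for $a$ the top eigenvector of $Q$. The middle quantity in (3) is the weak variance familiar from matrix concentration [17].

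The order $1/R$ cannot be improved. Let $Ae_i=2e_{i+1}$ for $i<n$ and $Ae_n=2^{1-n}\xi e_1$, with $\xi$ standard normal. The hypotheses hold with $\rho=\delta=1$, $Q=\operatorname{diag}(4^{1-i})$ and $R=(n-1)\log4$. However, $2\gamma=n^{-1}E\log\xi^2\approx-1.27/n$.

The difficulty in the proof is that the martingale $\rho^{-k}\|w_k\|_Q^2$ can fluctuate strongly when noise carries $w_k$ from small eigenvalues of $Q$ to much larger ones. The first lemma shows that such fluctuations use up a potential. It retains the remainder in Ando's inequality for parallel sums [18].

**Lemma 1** *Suppose $\mathcal T(Q)=Q$, $0\prec Q\preceq I$, $\mathcal T(I)\preceq(1+\alpha)I$ with $\alpha\ge0$, and $\operatorname{var}(a^TAb)\le\sigma^2$ for all unit $a,b$. Let $H=Q\log(I+Q^{-1})$. Then for all $w,y$ and $R>0$,*

$$\operatorname{var}(y^TQAw)\le\frac8R\|y\|_Q^2\Big(\|w\|_H^2-E\|Aw\|_H^2+(\alpha+e^R\sigma^2)\|w\|_Q^2\Big).$$

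*Proof.* For $0<t\le1$ put $Q_t=tQ(Q+tI)^{-1}$, so that $H=\int_0^1Q_t\,dt/t$. Diagonalizing $Q$ shows that, for all vectors $z,p$,

$$\|z\|_Q^2+t\|p\|^2=\|z+p\|_{Q_t}^2+\|Qz-tp\|_{(Q+tI)^{-1}}^2.$$

Let $p_t=Q(Q+tI)^{-1}w$, $z_t=w-p_t$ and $g_t=QAz_t-tAp_t$. Note that $Qz_t=tp_t$. Applying the identity to $(z_t,p_t)$ and to $(Az_t,Ap_t)$ gives

$$d_t:=E\|g_t\|_{(Q+tI)^{-1}}^2\le\|w\|_{Q_t}^2-E\|Aw\|_{Q_t}^2+\alpha t\|p_t\|^2.$$

Since $\int_0^1\|p_t\|^2dt\le\|w\|_Q^2$, it follows that

$$d:=\int_0^1d_t\frac{dt}t\le\|w\|_H^2-E\|Aw\|_H^2+\alpha\|w\|_Q^2.$$

Let $y_t$ be the projection of $y$ onto the eigenvectors of $Q$ with eigenvalues in $[t,e^Rt]$. Then $\int_0^1y_t\,dt/t=Ry$ and $\int_0^1\|y_t\|_Q^2\,dt/t=R\|y\|_Q^2$. Because $QAw=g_t+(Q+tI)Ap_t$,

$$R\,y^TQAw=\int_0^1\Big(y_t^Tg_t+y_t^T(Q+tI)Ap_t\Big)\frac{dt}t.$$

The two terms in the integrand have standard deviations at most $\|y_t\|_Q\sqrt{2d_t}$ and $2\sigma\sqrt{e^Rt}\,\|y_t\|_Q\|p_t\|$. By the Minkowski and Cauchy–Schwarz inequalities, the left side has standard deviation at most
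$$\sqrt R\,\|y\|_Q\big(\sqrt{2d}+2\sigma e^{R/2}\|w\|_Q\big).$$
Squaring proves the lemma. ∎

Lemma 1 controls the fluctuations when paths are weighted by their squared norm. The next lemma removes the weight. It is a discrete analogue of the invariance of BMO martingales under a change of measure [19].

**Lemma 2** *Let $h_j\in[0,B]$ and $\nu_j\ge0$ be adapted, let $r_j\ge0$ satisfy $E_jr_j=1$, and let $\eta\ge0$. If*
$$E_j[r_j\log r_j]\le\nu_j\le h_j-E_j[r_jh_{j+1}]+\eta,$$
*then $E\sum_{j<k}\nu_j\le e^{2B}(1+2k\eta)$.*

*Proof.* Use $e^y\ge r(1+y-\log r)$ with $r=r_j$ and $y=2(h_j-h_{j+1})$. This gives $E_je^y\ge1+\nu_j-2\eta$. Hence $E_je^{-2h_{j+1}}-e^{-2h_j}\ge e^{-2B}\nu_j-2\eta$. Take expectations and sum over $j$. ∎

*Proof of Theorem 1.* Scale $Q$ so that $\|Q\|=1$. Then $h(w)=\|w\|_H^2/\|w\|_Q^2$ lies in $[0,KR+1]$. Condition on the past, and consider one step $w\to w'$ with $\|w\|_Q=1$. Put $r=\|w'\|_Q^2/E\|w'\|_Q^2$. We shall find a number $\nu$ such that

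$$\operatorname{var}r\le\nu\le\frac{c_1}R\big(h(w)-E[rh(w')]\big)+O(\delta/R), \tag{6}$$

$$E\log\|w'\|_Q^2\ge\log\rho-O(\nu+\delta/R). \tag{7}$$

Since $E[r\log r]\le\operatorname{var}r$, Lemma 2 then applies with $h_j=c_1h(w_j)/R$ and $B=O(1)$. Summing (7) gives (4), and hence the bound on $\gamma$.

To prove (7) we use $-E\log r=E[r-1-\log r]$ and Hölder's inequality, which give

$$-E\log r\lesssim\operatorname{var}r+\Pr(r<1/8)^{3/4}\,[E(\log^-r)^4]^{1/4}. \tag{8}$$

*Case (i).* Here $r=\|y_0+L\xi\|^2$ for a vector $y_0$ and a matrix $L$ with $\|y_0\|^2+\|L\|_2^2=1$. Put $\omega=\|L\|\le1$. Lemma 1 for $A/\sqrt\rho$, maximized over $y$, gives
$$\omega^2\le\frac8R\big(h(w)-E[rh(w')]+2K\delta\big).$$

Whittle's inequalities [20] bound the fourth central moment of a linear or quadratic form in $\xi$ by a constant times the fourth power of the Euclidean norm of its coefficients. Therefore
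$$E(r-1)^4\lesssim\|L^Ty_0\|^4+\|L^TL\|_2^4\lesssim\omega^4.$$
So (6) holds with $\nu$ a constant multiple of $\omega^2$, and $\Pr(r<1/8)\lesssim\omega^4$.

If $\omega=0$, then (7) is trivial. Otherwise we use the fact that every unit linear combination of the $\xi_l$ has density at most $\sqrt2K$ [21]. Thus some unit projection of $y_0+L\xi$ has density at most $\sqrt2K/\omega$. The right side of (8) is then $O(\omega^2+\omega^3(1+\log\omega^{-1}))=O(\nu)$, which proves (7).

*Case (ii).* We treat (5), which includes $s_j=0$. Since $\mathcal T(I)=I+O(\delta)$, we have $\rho=1+O(\delta)$. Call $G\succ0$ *admissible* if $\log\operatorname{cond}G=O(R)$ and $\mathcal T(G)\preceq(1+O(\delta))G$. The matrix $Q$ is admissible.

Let $G$ be admissible. If $y$ lies in a spectral subspace of $G$ with eigenvalues in $[t,2t]$, then
$$E\|Xy\|_G^2=y^T(\mathcal T(G)-G)y-2y^TG(EX)y\lesssim\delta\|y\|_G^2.$$
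Any vector is a sum of $O(R)$ orthogonal pieces of this kind. The Cauchy–Schwarz inequality, followed by the fourth moment condition and Minkowski's inequality, gives

$$E\|Xw\|_G^2\lesssim R\delta\|w\|_G^2,\qquad E\|Xw\|_G^4\lesssim(R\delta)^2\|w\|_G^4. \tag{9}$$

With $\bar s=Es$, the step is

$$w'=Aw+e,\qquad e=\frac{(s-\bar s)w-\bar sXw}{1+\bar s}. \tag{10}$$

By (9), $E\|e\|_G^4\lesssim\delta^4\|w\|_G^4$ and $\|Ee\|_G\lesssim R^{1/2}\delta^{3/2}\|w\|_G$. Also
$$E\|w'\|_G^2-E\|Aw\|_G^2=2w^TG\,Ee+2E[(Xw)^TGe]+E\|e\|_G^2.$$
Since $E\|Aw\|_G^2\ge\frac12\|w\|_G^2$ by (9), we obtain

$$E\|w'\|_G^2=\big(1+O(R^{1/2}\delta^{3/2})\big)\,w^T\mathcal T(G)w. \tag{11}$$

Now let $\|w\|_Q=1$. As $0\preceq H\preceq(KR+1)Q$, the same expansion for $H$ gives
$$E[rh(w')]=\rho^{-1}E\|Aw\|_H^2+O(R^{3/2}\delta^{3/2}).$$
Furthermore $\|w'\|_Q^2=1+2w^TQXw+2w^TQe+\|Xw+e\|_Q^2$, so that
$$\operatorname{var}r\lesssim\operatorname{var}(w^TQAw)+R^2\delta^2.$$
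Lemma 1 and $\delta\le e^{-R}$ now give (6) with $\nu=\operatorname{var}r$.

Finally, $\Pr(r<1/8)\le\Pr(\|Xw+e\|_Q>1/2)\lesssim(R\delta)^2$. The logarithmic condition and the bound on $\operatorname{cond}Q$ give $E(\log^-r)^4\lesssim R^4$. The last term in (8) is therefore $O(\delta/R)$, and (7) follows from (11). ∎

## 4 The mean square analysis of the minor component estimator

Assume (A1) and (A2), with $\delta$ small. Take $R=\log(1/\delta)$, $X=-\mu xx^T$ and $s=\mu(x^Tw)^2/\|w\|^2$. Then (5) has the same direction as (2). On symmetric matrices define

$$\mathcal K(F)=E[(x^TFx)xx^T],\qquad \mathcal L(F)=-\Delta F-F\Delta+\delta\mathcal K(F),\qquad \Delta=|C-\lambda I|.$$

Then $\mathcal T=(1-2\mu\lambda)\mathrm{Id}+\delta\mathcal L$, and all these maps are self-adjoint for the trace inner product. The assumptions give $\|C\|_2^2\lesssim1/\delta$ and

$$\delta^K(\operatorname{tr}F)I\preceq\mathcal K(F)\preceq K\operatorname{tr}(FC)\,C\qquad(F\succeq0). \tag{12}$$

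Splitting a symmetric $F$ into positive and negative parts yields

$$\|\mathcal K(F)\|_p\le K\operatorname{tr}(|F|C)\,\|C\|_p\qquad(p=1,2). \tag{13}$$

In particular $\mathcal L$ has norm $O(1)$ with respect to $\|\cdot\|_2$, and all eigenvalues of $\mathcal T$ are positive.

Let $\Lambda$ be the largest eigenvalue of $\mathcal L$, so that $\rho=1-2\mu\lambda+\delta\Lambda$ is that of $\mathcal T$. Testing with $uu^T$ gives $\Lambda\ge0$ and $\rho\ge(1-\mu\lambda)^2$. Replacing $F$ by $|F|$ does not decrease $\operatorname{tr}(F\mathcal T(F))$. Hence there is a solution of

$$\Lambda P+\Delta P+P\Delta=\delta\mathcal K(P),\qquad P\succeq0,\quad\operatorname{tr}P=1. \tag{14}$$

Evaluating (14) at the lowest eigenvector of $P$ and using (12) gives $P\succeq c\delta^{K+1}I$. Thus $n\lesssim\delta^{-K-1}$. The solution is unique, since a larger eigenspace would contain a singular solution.

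All conditions of Theorem 1(ii) for (5) now hold with $Q=P$ and a larger $K$. The moment conditions follow from (A1) and (A2). The logarithmic condition holds because (2) never shortens a vector.

From here on, $w_j$ denotes the solution of (5) divided by $\rho^{j/2}$. Put $\bar A=(I-\mu C)/\sqrt\rho$ and write
$$\hat{\mathcal T}(F):=\rho^{-1}\mathcal T(F)=\bar AF\bar A+\mathcal S(F).$$
Here $\|\bar A\|\le1$, and $\bar A$ has norm at most $1-c\delta$ on $u^\perp$. For $F\succeq0$ we have $0\preceq\mathcal S(F)\preceq O(\delta^2)\operatorname{tr}(FC)\,C$.

Expand $\hat{\mathcal T}^j(I)$ according to the first and last occurrences of $\mathcal S$. The term without $\mathcal S$ has norm at most one. Each of the $j$ terms with a single $\mathcal S$ has norm $O(\delta)$. Each of the remaining terms, of which there are at most $j^2$, has norm $\lesssim\delta^3\operatorname{tr}(C\hat{\mathcal T}^l(C))\le\delta^3\|C\|_2^2\lesssim\delta^2$ for some $l$. Hence

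$$\|\hat{\mathcal T}^j(I)\|\lesssim(1+j\delta)^2. \tag{15}$$

**Distribution of the estimate.** Suppose that the two largest eigenvalues of $\mathcal L$ differ by at least $1/K$. We show in four steps that $P$ describes $\bar v(k)$. Put $W(w)=w^TPw/\operatorname{tr}P^2$ and $N=\lceil c_2R/\delta\rceil$, with $c_2$ large.

*Step 1: means.* Let $I\preceq F\preceq3I$. We have $\mathcal T(F)\preceq(1+O(\delta))F$ and $P\preceq F\preceq O(\delta^{-K-1})P$. These inequalities are preserved by $\hat{\mathcal T}$, so every $G_j=\hat{\mathcal T}^j(F)$ is admissible. By (11),
$$E[w_j^TFw_j]=(1+o(1))\,w_0^TG_jw_0\qquad(j\le N).$$
The spectral gap gives $G_j=\operatorname{tr}(PF)P/\operatorname{tr}P^2+O(\sqrt n\,e^{-cj\delta})$. If $c_2$ is large and $j\ge N/2$, the remainder is negligible compared with $P$. Therefore

$$E[w_j^TFw_j]=(\operatorname{tr}(PF)+o(1))\,W(w_0)\qquad(N/2\le j\le N). \tag{16}$$

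*Step 2: escape from any initial vector.* By (11) and (4), the ratio $W(w_N)/W(w_0)$ has mean $1+o(1)$, and its logarithm has mean at least $-O(1)$. It is therefore bounded away from zero in probability. By (16), $\|w_N\|^2/W(w_0)$ is bounded in probability. Hence $W(w_N/\|w_N\|)$ is bounded away from zero in probability, uniformly in $w_0$.

For $k\ge2N$, apply this between times $k-2N$ and $k-N$. By the Markov property, it remains to study $w_N$ for a unit vector $w_0$ such that $W_0=W(w_0)$ exceeds an arbitrarily small fixed number.

*Step 3: quadratic forms.* By (15) and Step 1, $E\|w_i\|^2\lesssim R^2$ for $i\le N$. The sequence $(1+O(\delta))^{-i}\|w_i\|^2$ is a supermartingale. Its maximal inequality, used on $O(R)$ blocks of length $1/\delta$, shows that with probability $1-o(1)$,

$$\max_{i\le N}\|w_i\|^2\le\delta^{-1/4}. \tag{17}$$

Fix $j\in[N/2,N]$ and consider $U_i=w_i^TG_{j-i}w_i$ for $i\le j$. By (11), its total drift is $o(1)$ in $L^1$. For unit $a$ we have $E(a^T(Xw+e))^2\lesssim\delta^2\|w\|^2$, and also $E\|Xw+e\|^4\lesssim\delta^2\|w\|^4$. With (15), the conditional variance of $U_{i+1}$ is thus $O(R^4\delta^2\|w_i\|^4)$.

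On the event (17), these variances sum to $O(R^5\delta^{1/2})$. Hence $U_j-U_0\to0$ in probability. Nonnegativity and (16) upgrade this to $L^1$ convergence after division by $W_0$. By linearity, uniformly over symmetric $F$ with $\|F\|\le1$ and over $N/2\le j\le N$,

$$E\left|w_j^TFw_j/W_0-\operatorname{tr}(PF)\right|\to0. \tag{18}$$

*Step 4: linear forms.* Let $a\perp u$ be a unit vector, and put $a_i=\bar A^ia$. Then $\|a_i\|\le e^{-ci\delta}$. Since $\hat{\mathcal T}(P)=P$, telescoping gives

$$a^TPa=\sum_{i\ge0}\operatorname{tr}\big(P\,\mathcal S(a_ia_i^T)\big)=O(\delta). \tag{19}$$

With $i=N-1-j$, equation (10) yields
$$a^Tw_N=a_N^Tw_0+\rho^{-1/2}\sum_{j<N}a_i^T(X_j-EX)w_j+\rho^{-1/2}\sum_{j<N}a_i^Te_j.$$
For large $c_2$, the initial term and the terms with $j<N/2$ are negligible on the scale $\sqrt\delta$.

The first sum is a martingale with conditional variances $w_j^T\mathcal S(a_ia_i^T)w_j$. By (18) and (19), their sum is $W_0(a^TPa+o(\delta))$ in $L^1$. On the event (17), the conditional fourth moments sum to $O(\delta^{5/2})=o(\delta^2)$. This gives the conditional Lindeberg condition on the scale $\sqrt\delta$.

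In the second sum, the part containing $s_j-\bar s_j$ is a martingale. Its variance is $\lesssim\delta^2\sum_jE(a_i^Tw_j)^2=o(\delta)W_0$, by (18) and (19). The other part has $L^1$ norm $O(R\delta)$.

The martingale central limit theorem [22, Corollary 3.1] therefore applies to $a^Tw_N/\sqrt{\delta W_0}$ along every subsequence on which $a^TPa/\delta$ converges. By (18), $\|w_N\|^2/W_0\to1$ in probability. This proves the following result.

**Result 1** *Assume (A1), (A2), and a gap of at least $1/K$ between the two largest eigenvalues of $\mathcal L$. Let $k\ge c_0\delta^{-1}\log(1/\delta)$, with $c_0$ large in terms of $K$. As $\mu\to0$,*
$$E\left|\bar v^T(k)F\bar v(k)-\operatorname{tr}(PF)\right|\to0,$$
*and the Lévy distance between the law of $\delta^{-1/2}a^T\bar v(k)$ and $N(0,a^TPa/\delta)$ tends to zero. Both limits are uniform in $k$, in $v(0)\ne0$, in symmetric $F$ with $\|F\|\le1$, and in unit vectors $a\perp u$.*

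**Below the critical gain.** Define $\mu_c$ by

$$\frac1{\mu_c}=\max\left\{\frac{E(x^TFx)^2}{2\operatorname{tr}(\Delta F^2)}\ :\ F=F^T\ne0,\ Fu=0\right\}. \tag{20}$$

The analogous expression with $C$ in place of $\Delta$ is the known mean square stability limit of the LMS filter [23].

Suppose $\delta\le(1-1/K)\mu_c$. A symmetric matrix orthogonal to $uu^T$ has the form $F=F_0+ub^T+bu^T$, with $F_0u=0$ and $b\perp u$. Then $\operatorname{tr}(\Delta F^2)=\operatorname{tr}(\Delta F_0^2)+b^T\Delta b$, and
$$\delta E(x^TFx)^2\le(1+1/K)\,\delta E(x^TF_0x)^2+O(\delta)\|b\|^2.$$
By (20), $\operatorname{tr}(F\mathcal L(F))\le-c\|F\|_2^2$. Since $\Lambda\ge0$, the min–max principle gives the gap required in Result 1.

Let $\Pi=I-uu^T$. On symmetric matrices with $Zu=0$, the self-adjoint map
$$\mathcal M(Z)=\Delta Z+Z\Delta-\delta\Pi\mathcal K(Z)\Pi$$
is bounded below by $c$. So there is a unique symmetric solution $D$ of the corrected Liapunov equation

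$$\Delta D+D\Delta=\delta\,\Pi\,\mathcal K(uu^T+D)\,\Pi,\qquad Du=0. \tag{21}$$

The ODE method gives this equation without the $D$ on the right.

To compare $D$ with $P$, put $[Z]=\|Z\|_1+\delta^{-1/2}\|Z\|_2$. Suppose $(t+\mathcal M)Z=S$ with $t\ge0$. Then $\|Z\|_2\lesssim\|S\|_2$, and
$$Z=\int_0^\infty e^{-\tau t}e^{-\tau\Delta}\big(S+\delta\Pi\mathcal K(Z)\Pi\big)e^{-\tau\Delta}\,d\tau.$$
With (13), this gives $\|Z\|_1\lesssim\|S\|_1+\delta^{-1/2}\|Z\|_2$. Hence

$$[Z]\lesssim[S]. \tag{22}$$

Also $[\delta\mathcal K(F)]\lesssim\|F\|_1$ by (13), so $[D]=O(1)$.

Write $P=p\,uu^T+ub^T+bu^T+P_0$, with $b\perp u$ and $P_0u=0$. Multiplying (14) by $u$ gives $\Lambda p=O(\delta)$ and $\|b\|=O(\delta)$. Compressing (14) to $u^\perp$ gives
$$(\Lambda+\mathcal M)(P_0-pD)=\delta\Pi\mathcal K(ub^T+bu^T)\Pi-\Lambda pD.$$
By (22), $P_0-pD$ has trace norm $O(\delta)$ and operator norm $O(\delta^{3/2})$. Taking traces gives $p(1+\operatorname{tr}D)=1+O(\delta)$.

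**Result 2** *Assume (A1), (A2) and $|\mu|\le(1-1/K)\mu_c$. Then $\operatorname{tr}D=O(1)$, and both conclusions of Result 1 hold with $P$ replaced by $(uu^T+D)/(1+\operatorname{tr}D)$. In particular, from every initial vector and for $k\ge c_0\delta^{-1}\log(1/\delta)$,*
$$(u^T\bar v(k))^2-\frac1{1+\operatorname{tr}D}\to0\quad\text{in probability as }\mu\to0.$$

For a fixed nondegenerate Gaussian input with a simple smallest eigenvalue, this proves the normal limit with covariance (1) from every initial vector.

**Above the critical gain.** Suppose $\delta\ge(1+1/K)\mu_c$. Testing $\mathcal L$ with the maximizer in (20) gives $\Lambda\ge2/K^2$. Hence $\|\bar A\|^2\le1-c\delta$, and
$$\hat{\mathcal T}(uu^T)\preceq(1-c\delta)uu^T+c_3\delta^2I.$$
Define
$$G=uu^T+c_3\delta^2\sum_{j\ge0}(1+\delta/R)^{-j-1}\hat{\mathcal T}^j(I).$$
By (15), the second term has norm $O(\delta R^3)$, so $c\delta^2I\preceq G\preceq2I$. Moreover,
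$$\hat{\mathcal T}(G)\preceq(1+\delta/R)G-c\delta\,uu^T.$$
Thus $G$ is admissible. Jensen's inequality and (11) give
$$E_j\log\frac{\|w_{j+1}\|_G^2}{\|w_j\|_G^2}\le O(\delta/R)-\frac{c\delta}2(u^T\bar v(j))^2.$$

The norms defined by $G$ and $P$ differ by a factor of at most $e^{O(R)}$. By (4), the expected sum of the left side over $j<k$ is therefore at least $-O(R+k\delta/R)$. Comparing the two bounds gives the last result.

**Result 3** *Assume (A1), (A2) and $|\mu|\ge(1+1/K)\mu_c$, with $\delta=|\mu|$ small in terms of $K$. For every initial vector and every $k\ge1$,*
$$\frac1k\sum_{j<k}E(u^T\bar v(j))^2\lesssim\frac1{\log(1/\delta)}+\frac{\log(1/\delta)}{k\delta}.$$
*In particular, $E(u^T\bar v)^2\lesssim1/\log(1/\delta)$ under every stationary distribution.*

The proofs are unchanged if $s=0$. Results 1–3 therefore also hold for Oja's iteration $v(k)=(I-\mu x(k)x^T(k))v(k-1)$, provided that the logarithmic condition of Theorem 1(ii) holds. That condition is automatic in the principal component case $\mu<0$.

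## 5 Numerical results

The formulas are explicit for a compound input $x=\tau C^{1/2}\xi$. Let $\tau,\xi_1,\dots,\xi_n$ be independent, with bounded eighth moments. Let $E\tau^2=1$ and $E\tau^4=\kappa$. Let the $\xi_i$ have mean zero and variance one, with $E\xi_i^4-1$ bounded away from zero. Assume (A2), and let $\lambda_n$ exceed a fixed power of $\delta$.

Then $m(a,b)$ is comparable to $(a^TCa)(b^TCb)$, and (A1) holds for a suitable $K$. Expanding the fourth moments gives
$$\mathcal K(F)=\kappa\operatorname{tr}(FC)\,C+C^{1/2}J(F)C^{1/2},\qquad\|J(F)\|_2\lesssim\|F\|_2.$$

Define, with sums over the eigenvalues other than $\lambda$,
$$\frac1{\mu_0}=\frac\kappa2\sum_i\frac{\lambda_i^2}{|\lambda_i-\lambda|},\qquad d=\sum_i\frac{\lambda_i\lambda}{2|\lambda_i-\lambda|}.$$
The Cauchy–Schwarz inequality in (20) gives $1/\mu_c=1/\mu_0+O(1)$.

Now consider the range of Result 2. If $J$ is omitted, (21) has the solution
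$$D_0=\frac{\kappa\delta}{1-\delta/\mu_0}\sum_i\frac{\lambda_i\lambda}{2|\lambda_i-\lambda|}u_iu_i^T.$$
Since $\|C^{1/2}JC^{1/2}\|_1\le\|C\|_2\|J\|_2$, estimate (22) gives $\|D-D_0\|_1=O(\sqrt\delta)$. The squared overlap is therefore asymptotically

$$\frac{1-\delta/\mu_0}{1-\delta/\mu_0+\kappa\delta d}. \tag{23}$$

For a spiked Gaussian input with $\mu<0$, this is the formula of [8].

Table 1 takes $\lambda_1=\dots=\lambda_{n-1}=2$, $\lambda_n=1$ and $g=\kappa\mu(n-1)$. The ODE covariance predicts a squared overlap of $1-g$. The true limit is $(1-2g)/(1-g)$ for $g<1/2$ and zero for $g>1/2$. The entries are evaluated from these formulas, not simulated.

| $g$ | ODE method | Results 2 and 3 |
|---|---|---|
| 0.10 | 0.900 | 0.889 |
| 0.25 | 0.750 | 0.667 |
| 0.40 | 0.600 | 0.333 |
| 0.60 | 0.400 | 0 |

Table 1: Steady-state squared overlap with the minor component as $n\to\infty$.

## 6 Conclusions

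Under the conditions of Theorem 1, the top Liapunov exponent of a random matrix product is given to leading order by its mean square eigenvalue. For the KR and LMS type PAST algorithms under (A1) and (A2), this yields the critical gain (20). Below it, the Liapunov equation of the ODE method is replaced by (21). Above it, the steady-state estimate is asymptotically orthogonal to the desired eigenvector. The critical window and inputs that are dependent in time are not covered.

## References

[1] H. Sakai and S. Miyagi, "Asymptotic distribution of a single minor component estimator," Kyoto University.

[2] T. P. Krasulina, "The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix," USSR Comput. Math. Math. Phys., vol. 9, 1969.

[3] V. U. Reddy, B. Egardt, and T. Kailath, "Least squares type algorithm for adaptive implementation of Pisarenko's harmonic retrieval method," IEEE Trans. Acoust., Speech, Signal Processing, vol. 30, 1982.

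[4] H. Sakai and K. Shimizu, "A new adaptive algorithm for minor component analysis," Signal Processing, vol. 71, 1998.

[5] E. Oja, "Simplified neuron model as a principal component analyzer," J. Math. Biol., vol. 15, 1982.

[6] P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, "Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm," Proc. COLT, 2016.

[7] R. Lunde, P. Sarkar, and R. Ward, "Bootstrapping the error of Oja's algorithm," Proc. NeurIPS, 2021.

[8] C. Wang and Y. M. Lu, "Online learning for sparse PCA in high dimensions: exact dynamics and phase transitions," Proc. IEEE Information Theory Workshop, 2016.

[9] A. Dey, "The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$," arXiv:2607.23914, 2026.

[10] E. Collins-Woodfin, C. Paquette, E. Paquette, and I. Seroussi, "Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models," Information and Inference, vol. 13, 2024.

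[11] V. H. Nascimento and A. H. Sayed, "On the learning mechanism of adaptive filters," IEEE Trans. Signal Processing, vol. 48, 2000.

[12] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," Math. Control Signals Systems, vol. 10, 1997.

[13] J. E. Cohen and C. M. Newman, "The stability of large random matrices and their products," Ann. Probab., vol. 12, 1984.

[14] B. Hanin and M. Nica, "Products of many large random matrices and gradients in deep neural networks," Comm. Math. Phys., vol. 376, 2020.

[15] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, "Matrix concentration for products," Found. Comput. Math., vol. 22, 2022.

[16] H. Furstenberg and H. Kesten, "Products of random matrices," Ann. Math. Statist., vol. 31, 1960.

[17] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," Invent. Math., vol. 234, 2023.

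[18] T. Ando, "Concavity of certain maps on positive definite matrices and applications to Hadamard products," Linear Algebra Appl., vol. 26, 1979.

[19] N. Kazamaki, Continuous Exponential Martingales and BMO, Springer-Verlag, 1994.

[20] P. Whittle, "Bounds for the moments of linear and quadratic forms in independent variables," Theory Probab. Appl., vol. 5, 1960.

[21] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," Int. Math. Res. Not., 2015.

[22] P. Hall and C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press, 1980.

[23] A. Défossez and F. Bach, "Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions," Proc. AISTATS, 2015.
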